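# Online selection of a model and its design: oracle inequalities for active regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In active regression, the best design depends on the model, and the best model depends on the unknown function. We show how to select the two together. We are given a countable list of linear smoothers, each with its own design and a code length $\Delta_m$ (for instance $\log M$ for a list of size $M$). Observations are bounded, queries may be repeated, and the loss is the integrated squared error. Neither the mean nor the noise variance is assumed to be smooth. For every $\eta>0$, one sequential strategy with $n$ queries has risk at most $1+\eta$ times the risk that any candidate would have *with the whole budget spent on its own design*, plus $O((1+\Delta_m)\log n/n)$. The smoothers must have bounded operator norm and dimension at most a small multiple of $n/(\Delta_m+\log n)$. The designs may be mutually singular. A version with constant and logarithmic losses holds for nonlinear estimators that satisfy an oracle inequality under an i.i.d. design. We also show that designs fixed in advance can lose a power of $n$, and that a remainder of order $\log M/n$ is unavoidable.

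## 1 Setting and previous work

Let $\mu$ be a known probability measure on $\mathcal X\subset\mathbb R^d$. Norms, inner products, integrals and densities refer to $\mu$. We want to estimate a function $f$ from $n$ noisy queries, chosen sequentially, with small risk $\mathbb E\|\hat f-f\|^2$. We write $\ell=1+\log n$, and $C$ for absolute constants whose value may change.

**Observed process.** A query at $x$ returns a fresh variable $Y\in[0,1]$ whose law depends measurably on $x$. Its mean $f(x)$ and variance $\sigma^2(x)$ are unknown and arbitrary. A point may be queried several times.

**Smoothers.** A linear smoother is an operator $Lh=\int h(x)k(x)\,d\mu(x)$, where $k(x)\in L^2(\mu)$ and $K(x)=\|k(x)\|^2$ is integrable. We call $D=1+\int K$ its dimension. For an orthogonal projection, $D-1$ is the rank. Histograms, series estimators and kernel ridge smoothers are examples.

**Allocation.** A design is a probability density $w$, and an *experiment* is a pair $(L,w)$. We are given a countable list of experiments $(L_m,w_m)$, with code lengths $\Delta_m$ such that $\sum_m e^{-\Delta_m}\le1$.

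**Pseudo-risk.** The squared bias plus the noise variance of experiment $m$, when it receives all $n$ queries, is

$$R_m=\|f-L_mf\|^2+\frac1n\int\frac{\sigma^2K_m}{w_m},\tag{1}$$

with $0/0=0$. Our goal is a risk close to $\inf_m R_m$. The difficulty is that data collected for one design may be useless for the others.

**Previous work**

When all candidates share one sample, oracle inequalities with leading constant close to one are classical (Li [1987], Kneip [1994]). When the model is fixed, one can instead learn the design. This was done for finitely many arms by Antos et al. [2010] and Carpentier et al. [2011], and for linear regression by Sabato and Munos [2014] and Fontaine et al. [2021].

Our starting point is Maillard and Carpentier [2012]. They allocate samples online among the cells of a regular histogram, chosen beforehand from a known Hölder exponent. Their key observation is that an active learner can separate approximation error from noise by resampling locally. They contrast their problem with batch model selection, and point to two weaknesses of their bound: the leading constant exceeds one, and it deteriorates when the optimal allocation is uneven. We treat allocation and model selection together. Our loss is the weighted sum of the local errors, where theirs is the maximum. The sum has the advantage of being the same criterion for all models.

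Sequential designs have been combined with adaptive estimators in particular settings: piecewise constant functions (Castro et al. [2005]), Sobolev classes (Efromovich [2008]), detectable wavelet classes (Bull [2013]) and region-based classifiers (Cortes et al. [2020]). For a general list of models, the circular dependence between model and design is discussed by Sugiyama and Rubens [2008], who propose a single compromise design. Another standard remedy splits the budget among the candidates (Balcan et al. [2010], Locatelli et al. [2017]). With $M$ equal shares, this multiplies the variance in (1) by $M$. To our knowledge, no earlier result reduces that factor to $1+\eta$, with an additive cost logarithmic in $M$, for general lists of designs.

**Outline.** Section 2 studies the benchmark (1). Section 3 builds one design on which every experiment can be approximately simulated, and gives the algorithm. Section 4 states and discusses the guarantees. Proofs are in the appendices.

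## 2 The pseudo-risk: study and optimal strategies

### 2.1 The variance term

By the Cauchy–Schwarz inequality, the best design for a smoother is proportional to $\sigma\sqrt K$, and the variance term is then

$$V(L)=\frac1n\Big(\int\sigma\sqrt K\Big)^2.\tag{2}$$

**Example with histograms.** Let $L$ average over the cells $\mathcal R_p$ of a partition, and let $w$ spread $T_p$ queries uniformly over $\mathcal R_p$. Write $v_p$ for the variance of $f$ on that cell and $\sigma_p^2$ for the mean of $\sigma^2$ there. Then (1) equals

$$\sum_p\mu(\mathcal R_p)\Big(v_p+\frac{\sigma_p^2}{T_p}\Big).$$

The true risk has $(v_p+\sigma_p^2)/T_p$ as its second term, so (1) is a slightly more demanding benchmark.

Suppose that $\sigma$ is constant, that $q$ equal cells fill a region of measure $a$, and that one more cell covers the rest. The uniform design has variance $\sigma^2(q+1)/n$, while $V(L)\le\sigma^2(1+\sqrt{aq})^2/n$. The gain can thus be a power of $n$, but only if the right region is chosen.

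### 2.2 Sequential oracles that know the model

One might fear that (1) is a weak benchmark, because it involves only linear estimators and non-sequential designs. For quadratic risk bounds in Gaussian noise, this restriction loses nothing.

**Proposition 1** *For this statement only, let $\mathcal X$ be finite, let $\mu$ have full support, and let the noise be Gaussian with known variances $\sigma^2(x)>0$. Let $Q$ be a nonnegative quadratic form. Suppose that some sequential strategy with $n$ queries satisfies*
$$\mathbb E\|\hat f-f\|^2\le Q(f)+v\quad\text{for all } f\in\mathbb R^{\mathcal X}.$$
*Then some smoother $L$ satisfies $V(L)\le v$ and $\|f-Lf\|^2\le Q(f)$ for all $f$.*

A typical $Q$ is a constant times the squared distance to a linear model. The operator norm of $L$ is then bounded in terms of that constant. The proof combines convex duality with the classical fact that sequential design does not help under Gaussian priors (see Plaskota [1996]).

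## 3 Online algorithms for selecting a model and its design

### 3.1 Assumptions

Fix $\kappa\ge1$ and $\eta\in(0,1]$. Put $\lambda=C_0\kappa^2/\eta$, where $C_0$ is a large absolute constant, and $z_m=\Delta_m+\ell$. We discard the experiments that do not satisfy

$$\|L_m\|_{\rm op}\le\kappa\qquad\text{and}\qquad D_mz_m\le n/\lambda^4,\tag{3}$$

and assume that at least one remains. These conditions do not involve $f$ or $\sigma$, and they leave a finite list.

We modify each design slightly:

$$\tilde w_m=\Big(1-\frac2\lambda\Big)w_m+\frac1\lambda+\frac{1+K_m}{\lambda D_m},\qquad\text{so that}\qquad \frac1{\tilde w_m}\le\lambda,\quad \frac{K_m}{\tilde w_m}\le\lambda D_m.\tag{4}$$

### 3.2 One design for all experiments

No density dominates $M$ mutually singular densities within a factor smaller than $M$. However, once we have an estimate $g$, we need domination only *where $g$ is wrong*. Elsewhere $g$ can stand in for the observations. Throughout, $g$ takes values in $[0,1]$ and $r=f-g$.

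The first tool locates the error. It is a coin whose probability of heads is comparable to $r(x)^2/\ell$.

**Lemma 1** *Let $1\le t\le n$. There is a randomized test that queries only the point $x$, makes at most $384t$ queries and at most $513$ on average, and returns heads with a probability $q(x)$ such that*
$$r(x)^2\le8\ell q(x)+1/t\qquad\text{and}\qquad \ell q(x)\le22\,r(x)^2+1/t.$$

The test, given in Appendix C, is a sequential test run at a random scale. The choice of scale follows Levin's work investment strategy (see Goldreich [2017]).

**The procedure Cover$(g,\gamma,T)$.** It takes a list of densities $(p_m)$ and starts from the weights $e^{-\Delta_m}$. In round $i=1,\dots,T$:

1. Let $\bar p_i$ be the mixture of the $p_m$ under the normalized weights.
2. Draw $X_i\sim\mu$ and toss the coin at $X_i$, with $t=T/\ell$.
3. On heads, double the weight of every $m$ such that $\bar p_i(X_i)<2\gamma p_m(X_i)$.

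It returns $\bar p=\frac1T\sum_i\bar p_i$. If it would need more than $1536T$ queries, it stops and returns $\bar p=1$. The *uncovered set* of $m$ is
$$U_m=\{x:\bar p(x)<\gamma p_m(x)\}.$$

**Lemma 2** *Let $0<\gamma<1$ and $\ell\le T\le n$. For every $m$,*
$$\mathbb E\|r\mathbf 1_{U_m}\|^2\le C\gamma\|r\|^2+C\,\frac{\ell(1+\Delta_m)}T.$$

Thus oversampling by $1/\gamma$ serves each design outside a set that carries about a fraction $\gamma$ of the error. That such a mixture exists is a form of the competitive optimality of the log-optimal portfolio (Bell and Cover [1980]). The doubling update follows Littlestone [1988]. Replacing unqueried labels by predictions is familiar in active classification (Dasgupta et al. [2007]).

### 3.3 Empirical estimation of the risk of each experiment

Fix $g$ and a density $\bar p$, and define $U_m$ with $p_m=\tilde w_m$. Given $N$ independent queries drawn from a density $p$, set

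$$\hat f_m=L_mg+\frac1N\sum_{i=1}^N\mathbf 1\{X_i\notin U_m\}\,\frac{Y_i-g(X_i)}{p(X_i)}\,k_m(X_i).\tag{5}$$

Define

$$b_m=\|f-L_mf+L_m(r\mathbf 1_{U_m})\|^2,\qquad s_m=\int_{U_m^c}\frac{(\sigma^2+r^2)K_m}{\tilde w_m},\qquad G_m=b_m+\frac{s_m}n.$$

If $p\ge a\tilde w_m$ outside $U_m$ for some $a>0$, then $\hat f_m$ has mean $L_m(f-r\mathbf 1_{U_m})$, and

$$\mathbb E\|\hat f_m-f\|^2\le b_m+\frac{s_m}{aN}.\tag{6}$$

Sampling from $\bar p$ may therefore inflate the variance by $1/\gamma$. To avoid this loss, we use $\bar p$ only to *evaluate* the experiments, and then run the winner. This works because a risk can be estimated from fewer samples than are needed to attain it. That principle appears in Kong and Valiant [2018], and Foster et al. [2019] use it for model selection in bandits.

**Risk estimation.** Take $\gamma=\lambda^{-5}$ and $N=\lfloor n/\lambda\rfloor$. Draw two independent samples of size $N$ from $\bar p$, and a third from $\mu$. For each $m$:

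- Let $\hat h_m$ and $\hat h_m'$ be the values of $\hat f_m-g$ on the first two samples.
- Let $\hat s_m$ be the average, over the first sample, of $\mathbf 1\{X\notin U_m\}(Y-g(X))^2K_m(X)/(\tilde w_m(X)\bar p(X))$.
- Let $\hat c_m$ be the median of means of $(Y-g(X))\hat h_m(X)$ over the third sample, with $\lceil8z_m\rceil$ blocks.

Put $\hat G_m=\langle\hat h_m,\hat h'_m\rangle-2\hat c_m+\hat s_m/n$.

**Proposition 2** *Under (3), with probability at least $1-10/n$, for all $m$,*
$$\big|\hat G_m-(G_m-\|r\|^2)\big|\le\frac{2G_m}\lambda+\frac{\|r\|^2}{\lambda^3}+\frac{\lambda^{21}z_m}n.$$

The unknown shift $\|r\|^2$ does not depend on $m$, so it does not affect the selection.

### 3.4 The algorithm

The first phase builds an estimate $g$ that is good up to a factor of order $\lambda^2$. It uses the standard aggregation rule recalled in Appendix A. To *clip* a function is to project its values onto $[0,1]$. Every step uses fresh queries, and Cover is applied to the list $(\tilde w_m)$.

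---
**Algorithm 1** Cover, evaluate, commit

1. Set $g=0$ and $J=\lceil\ell\rceil$.
2. **For** $j=J,J-1,\dots,1$, with $N_j=\lfloor (2^{-j}+1/J)\,n/\lambda\rfloor$:
   - Run Cover$(g,1/\lambda,N_j)$.
   - Draw $N_j$ queries from $\bar p$, compute (5) for all $m$, and clip.
   - Aggregate these functions with $N_j$ queries from $\mu$, and call the result $g$.
3. Run Cover$(g,\lambda^{-5},\lfloor n/\lambda\rfloor)$ and compute all the $\hat G_m$.
4. Select $\hat m$ minimizing $\hat G_m+\lambda^{21}z_m/n$.
5. Draw all remaining queries from $\tilde w_{\hat m}$. Return (5) for $\hat m$, clipped.
---

Steps 2 and 3 use at most $5000n/\lambda$ queries. Almost the whole budget therefore goes to the selected design.

## 4 Performance of the strategy and discussion

**Theorem 1 (Main result)** *Let $\kappa\ge1$, $\eta\in(0,1]$ and $\lambda=C_0\kappa^2/\eta$. For every observed process with values in $[0,1]$, Algorithm 1 uses $n$ queries and satisfies*

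$$\mathbb E\|\hat f-f\|^2\le\min_m\Big\{(1+\eta)R_m+\lambda^{22}\,\frac{(1+\Delta_m)(1+\log n)}n\Big\},$$

*where the minimum is over the experiments that satisfy (3).*

The bound involves no smoothness, no lower bound on the noise, and no measure of how uneven or how different the designs are.

For example, cut $[0,1]^d$ into $q$ cubes, and let each cube have its own regular histogram and its own number of queries. These choices can be coded with $\Delta_m=O(q\log n)$. We match the best choice satisfying (3) within a factor $1+\eta$ and a remainder $O(q\log^2n/n)$. The remainder does not grow with the number of cells.

The proof works for any known interval of length one in place of $[0,1]$. If $f$ takes values in $[0,1]$ and the noise is 1-sub-Gaussian, truncate the observations to $[-\sqrt{2\ell},1+\sqrt{2\ell}]$. This moves the mean by at most $1/n$ and does not increase the variance. After rescaling, Theorem 1 holds with an extra factor $C\ell$ in the remainder.

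**First-order optimality.** For a continuous positive noise level, one can compete with *all* designs.

**Corollary 1** *Let $\mathcal X=[0,1]^d$ and $a>0$. For each $n$, take $M_n$ smoothers with operator norm at most a fixed $\kappa$ and with $D_m\log(nM_n)\le n^{1-a}$. Let*
$$R_n^\star=\min_m\big\{\|f-L_mf\|^2+V(L_m)\big\}.$$
*There is a strategy, depending on neither $f$ nor $\sigma$, such that for every fixed $[0,1]$-valued process with continuous positive $\sigma$,*
$$\mathbb E\|\hat f-f\|^2\le(1+o(1))R_n^\star+n^{-1+o(1)}\log(nM_n).$$
*In particular, the risk is at most $(1+o(1))R_n^\star$ if $nR_n^\star\ge n^a\log(nM_n)$.*

**Nonlinear estimators.** Linearity is needed only for the sharp constant. The next result treats the estimators as black boxes and does not assume (3).

**Theorem 2** *Let $\kappa\ge1$. Suppose that, for each $m$, an estimator based on $N$ i.i.d. queries from $w_m$ has risk at most*
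$$\kappa^2\operatorname{dist}^2(f,\mathcal F_m)+v_m$$
*for every $[0,1]$-valued process, where $\mathcal F_m\subset L^2(\mu)$ is any nonempty set. If $n\ge C\kappa^2N\ell$, then one strategy with at most $n$ queries satisfies, for every such process,*
$$\mathbb E\|\hat f-f\|^2\le C\inf_m\Big\{\kappa^2\operatorname{dist}^2(f,\mathcal F_m)+v_m+\frac{\kappa^2(1+\Delta_m)\ell^2}n\Big\}.$$

**What cannot be removed.** Theorem 1 needs sequential sampling, a remainder, and some restriction on the smoothers.

**Proposition 3** *Let $\mu$ be uniform on $[0,1]$ and $n\ge2$. In each case below there are a list of $M$ experiments and a family of $[0,1]$-valued processes with the stated properties. Worst-case risks are taken over that family.*

*(a) The list has $M=\lceil\sqrt n\rceil$ histograms of dimension $2M+2$, and $\min_mR_m=0$. Every strategy whose queries do not depend on the observations has worst-case risk at least $1/(8M)$.*

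*(b) For any $2\le q\le n$, the list has $M=2^q$ histograms with at most two cells, and $\min_mR_m\le1/(2n)$. Every strategy has worst-case risk at least $q/(256n)$.*

*(c) The list has $M=1024n$ experiments, not subject to (3), and $\min_mR_m=0$. Every strategy has worst-case risk at least $1/1024$.*

In case (a), Algorithm 1 has risk $O(\log^2n/n)$. Every compromise design chosen in advance is therefore worse by almost $\sqrt n$.

**Limitations.** The power of $\lambda$ is not optimized, and the constants are not practical. The algorithm computes every candidate on the list. We do not know whether the factor $\log n$ multiplying $\Delta_m$ is necessary. When $\Delta_m$ is comparable to the dimension, as for the list of all dyadic trees, the remainder dominates the variance term. Finally, our results do not settle the leading constant for the maximum of the local errors.

**Conclusion and future work.** Under (3), giving each model its own design leaves the usual oracle inequality intact, up to a logarithm in the remainder. The reason is that the designs need to be reconciled only where the current estimate is wrong. A natural next question is which lists of *sequential* strategies can be combined at a similar cost.

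## References

- A. Antos, V. Grover and C. Szepesvári. Active learning in heteroscedastic noise. *Theoret. Comput. Sci.*, 411, 2010.
- E. Arias-Castro, E. Candès and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 59, 2013.
- M.-F. Balcan, S. Hanneke and J. Wortman Vaughan. The true sample complexity of active learning. *Mach. Learn.*, 80, 2010.
- R. Bell and T. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 5, 1980.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- A. Bull. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, 41, 2013.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*, 2011.
- R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.
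- C. Cortes, G. DeSalvo, C. Gentile, M. Mohri and N. Zhang. Adaptive region-based active learning. *ICML*, 2020.
- S. Dasgupta, D. Hsu and C. Monteleoni. A general agnostic active learning algorithm. *NIPS*, 2007.
- S. Efromovich. Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.*, 35, 2008.
- X. Fontaine, P. Perrault, M. Valko and V. Perchet. Online A-optimal design and active linear regression. *ICML*, 2021.
- D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.
- O. Goldreich. *Introduction to Property Testing*. Cambridge, 2017.
- A. Juditsky, P. Rigollet and A. Tsybakov. Learning by mirror averaging. *Ann. Statist.*, 36, 2008.
- A. Kneip. Ordered linear smoothers. *Ann. Statist.*, 22, 1994.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, 15, 1987.
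- N. Littlestone. Learning quickly when irrelevant attributes abound. *Mach. Learn.*, 2, 1988.
- A. Locatelli, A. Carpentier and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. *COLT*, 2017.
- G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 19, 2019.
- O.-A. Maillard and A. Carpentier. Online allocation and homogeneous partitioning for piecewise constant mean-approximation. hal-00742893, 2012.
- L. Plaskota. *Noisy Information and Computational Complexity*. Cambridge, 1996.
- S. Sabato and R. Munos. Active regression by stratification. *NIPS*, 2014.
- M. Sugiyama and N. Rubens. A batch ensemble approach to active learning with model selection. *Neural Networks*, 21, 2008.

## A Preliminary results

We use three known facts, in which $z\ge1$. Throughout the appendices, the constants $C$ do not depend on $C_0$.

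**(F1) Aggregation** (see Juditsky et al. [2008]). Given functions $h_m$ with values in $[0,1]$ and $N$ independent queries from $\mu$, the progressive mixture rule returns a $[0,1]$-valued $\hat h$ such that, for all $m$,
$$\mathbb E\|\hat h-f\|^2\le\|h_m-f\|^2+2\Delta_m/N.$$

**(F2) Bernstein's and Talagrand's inequalities** (see Boucheron et al. [2013], Chapters 2 and 12). Let $\bar\xi$ be the mean of $N$ independent copies of a vector $\xi$ in a separable Hilbert space. Suppose that $\|\xi\|\le B$ and $\mathbb E\langle\xi,u\rangle^2\le v\|u\|^2$ for all $u$, and put $\omega=\sqrt{vz/N}+Bz/N$. For fixed $u$, each of the following has probability at least $1-2e^{-z}$:
$$|\langle\bar\xi-\mathbb E\xi,u\rangle|\le C\omega\|u\|,\qquad \|\bar\xi-\mathbb E\xi\|\le C\sqrt{\mathbb E\|\xi\|^2/N}+C\omega.$$

**(F3) Median of means** (see Lugosi and Mendelson [2019]). Take $N\ge\lceil8z\rceil$ i.i.d. real variables of variance at most $v$. With probability at least $1-e^{-z}$, the median of $\lceil8z\rceil$ block means is within $C\sqrt{vz/N}$ of their expectation.

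## B Oracles

**Proof of Proposition 1.** Give $f$ the prior $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $N_x$ be the number of queries at $x$. The sampling rule contributes no factor depending on $f$ to the likelihood. The posterior is therefore Gaussian, and the Bayes risk of the strategy is at least $\mathbb E\psi(N)$, where
$$\psi(N)=\sum_x\mu(x)\Big[\big(\Sigma^{-1}+\operatorname{diag}(N_y/\sigma^2(y))\big)^{-1}\Big]_{xx}.$$
The function $\psi$ is convex, so $\psi(\mathbb EN)\le\mathbb E_\Sigma Q(f)+v$.

Define a density $w$ by $\mathbb EN_x=nw(x)\mu(x)$. Then $\psi(\mathbb EN)$ is the Bayes risk when each $f(x)$ is observed once, with Gaussian noise of variance $\sigma^2(x)/\mathbb EN_x$. The Bayes rule in that problem is a linear map $L$, so
$$\psi(\mathbb EN)=\mathbb E_\Sigma\|f-Lf\|^2+\frac1n\int\frac{\sigma^2K}w.$$
By (2), it follows that
$$\phi(\Sigma):=\inf_L\Big\{V(L)+\mathbb E_\Sigma\big[\|f-Lf\|^2-Q(f)\big]\Big\}\le v.$$
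Since $\phi$ is concave and finite on the positive semidefinite cone, the bound extends to singular $\Sigma$.

For $\varepsilon>0$, minimize $V(L)$ subject to $\|f-Lf\|^2\le Q(f)+\varepsilon\|f\|^2$ for all $f$. This is a convex program with a semidefinite constraint, and $L=I$ is strictly feasible. By strong duality, its value is
$$\sup_{\Sigma\succeq0}\big\{\phi(\Sigma)-\varepsilon\,\mathbb E_\Sigma\|f\|^2\big\}\le v.$$
The minimizers stay bounded as $\varepsilon\to0$, and any limit point has the required properties. □

## C The coin and the common design

**Proof of Lemma 1.** Write $\theta=r(x)\in[-1,1]$. Let $J$ be the smallest positive integer with $4^J\ge t$. Then $4^J\le4t$ and $J\le\ell$.

Choose a scale $j\in\{1,\dots,J\}$ with probability $4^{-j}/\ell$. With the remaining probability, return tails without querying. Put $a=2^{-j}$, query $x$ repeatedly, and let $S_s=\sum_{i\le s}(Y_i-g(x))$. Return tails as soon as
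$$|S_s|\notin\Big[\frac{as}2-\frac2a,\ \frac{5as}2+\frac2a\Big].$$
Return heads if this has not happened by time $H_j=96(J-j+1)4^j$. Note that $H_j\le96\cdot4^J\le384t$.

By Hoeffding's lemma, $\exp(u(S_s-\theta s)-u^2s/2)$ is a supermartingale for every real $u$.

**Step 1. The matching scale.** Suppose that $a\le|\theta|\le2a$. Tails requires $|S_s-\theta s|>as/2+2/a$ for some $s$. By the maximal inequality with $u=\pm a$, this has probability at most $2e^{-2}<1/2$. If $|\theta|\ge2^{-J}$, such a scale exists, and so $\ell q(x)\ge a^2/2\ge\theta^2/8$. Otherwise $\theta^2\le1/t$. This proves the first inequality.

**Step 2. Distant scales.** Suppose that $|\theta|\le a/4$ or $|\theta|\ge3a$. Surviving $s$ queries requires $|S_s-\theta s|\ge as/4-2/a$. Chernoff's bound with $u=\pm a/4$ gives probability at most $4e^{-a^2s/32}$. The expected duration is thus at most $129\cdot4^j$. Together these scales contribute to $\ell q(x)$ at most
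$$\sum_{j\le J}4^{-j}\cdot4e^{-3(J-j+1)}\le4^{-J}\le1/t.$$

**Step 3. The other scales.** They satisfy $|\theta|/3<a<4|\theta|$, so there are at most four of them. They contribute at most $\sum a^2\le22\theta^2$ to $\ell q(x)$, which proves the second inequality. Each has $4^{-j}H_j\le96J$. The expected number of queries is therefore at most $(129J+384J)/\ell\le513$. □

**Proof of Lemma 2.** First ignore the cap on the number of queries. Put $U_{m,i}=\{\bar p_i<2\gamma p_m\}$. Let $Z$ count all heads, and let $Z_m$ count those with $X_i\in U_{m,i}$.

By Markov's inequality, the indices doubled in a round carry at most a fraction $2\gamma$ of the weight. The final total weight is thus at most $e^{2\gamma Z}$, while index $m$ has weight $e^{-\Delta_m}2^{Z_m}$. Hence
$$Z_m\log2\le\Delta_m+2\gamma Z.$$
Each $U_{m,i}$ is determined before round $i$, so Lemma 1 with $t=T/\ell$ gives
$$\ell\,\mathbb EZ\le22T\|r\|^2+\ell,\qquad \sum_{i\le T}\mathbb E\|r\mathbf 1_{U_{m,i}}\|^2\le8\ell\,\mathbb EZ_m+\ell.$$
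If $x\in U_m$, the average of the $\bar p_i(x)$ is below $\gamma p_m(x)$, so $x\in U_{m,i}$ for at least half of the rounds. Therefore
$$\frac T2\,\mathbb E\|r\mathbf 1_{U_m}\|^2\le12\ell\Delta_m+24\gamma\big(22T\|r\|^2+\ell\big)+\ell.$$

It remains to account for the cap. The costs of the tosses are independent. Since $e^y\le1+2y$ on $[0,1]$, their sum $S$ satisfies
$$\mathbb Ee^{S/(384t)}\le\exp\Big(\frac{1026\,T}{384\,t}\Big)\le e^{3\ell}.$$
Thus $S>1536T$ has probability at most $e^{-\ell}\le1/n$. As $\|r\|\le1$, the cap adds at most $1/n\le1/T$ to the bound. □

## D Concentration of the risk estimates

**Proof of Proposition 2.** Fix $m$ and drop it from the notation. We have $N\ge n/(2\lambda)$, and (3) gives $Dz\le N$ and $\lceil8z\rceil\le N$. Put $\tau=\lambda^{13}z/n$ and $h=\mathbb E\hat h$. Then $b=\|r-h\|^2$, so $\|h\|\le\sqrt G+\|r\|$.

**Step 1. Moments.** Let $\xi$ be one summand in (5), with $p=\bar p$. Outside $U$ we have $\bar p\ge\lambda^{-5}\tilde w$. Using (4), $|Y-g(X)|\le1$ and $\langle k(x),u\rangle=L^*u(x)$, we obtain
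$$\mathbb E\|\xi\|^2\le\lambda^5s,\qquad \mathbb E\langle\xi,u\rangle^2\le\lambda^6\|L^*u\|^2\le\lambda^7\|u\|^2,\qquad\|\xi\|^2\le\lambda^{12}D.$$
Since $Dz\le N$, fact (F2) applies with $\omega\le C\sqrt\tau$.

**Step 2. The bias term.** We have the identity
$$\langle\hat h,\hat h'\rangle-2\hat c-(b-\|r\|^2)=\langle\hat h,\hat h'-h\rangle+\langle\hat h-h,h-2r\rangle-2\big(\hat c-\langle r,\hat h\rangle\big).$$
Conditionally on $\hat h$, facts (F2) and (F3) bound the first and third terms by $C\sqrt\tau\|\hat h\|$. Fact (F2) bounds the second by $C\sqrt\tau\|h-2r\|$, and also gives
$$\|\hat h-h\|\le C\lambda^3\sqrt{s/n}+C\sqrt\tau.$$
On these four events, the left side of the identity is at most, in absolute value,
$$C\sqrt\tau\big(\lambda^3\sqrt G+\|r\|+\sqrt\tau\big)\le\frac G\lambda+\frac{\|r\|^2}{\lambda^3}+C\lambda^7\tau.$$

**Step 3. The variance term.** The summands of $\hat s$ lie in $[0,\lambda^7D]$ and have mean $s$. By (F2) and $Dz\le N$,
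$$|\hat s-s|\le C\sqrt{\lambda^7s}+C\lambda^7\le s/\lambda+C\lambda^8.$$

Divide this by $n$ and add the bound of Step 2. The remainder is at most $C\lambda^{20}z/n\le\lambda^{21}z/n$. The five events fail for some $m$ with probability at most $10\sum_me^{-z_m}\le10/n$. □

## E Performance analysis

**Proof of Theorem 1.** Fix $m$ satisfying (3). Put
$$B=\|f-L_mf\|^2,\qquad W=\frac1n\int\frac{\sigma^2K_m}{\tilde w_m},\qquad \delta=\frac{\ell(1+\Delta_m)}n,\qquad\bar R=B+W+\delta.$$
By (4), for any $g$ and $U_m$,
$$B+W\le(1+C/\lambda)R_m,\qquad s_m\le nW+\lambda D_m\|r\|^2.\tag{7}$$

**Step 1. Sample sizes.** Condition (3) gives $n\ge\lambda^4\ell$. For $C_0$ large, it follows that
$$N_j\ge\frac n{4\lambda\ell}\ge\ell\qquad\text{and}\qquad N_j\ge\frac{2^{-j}n}{2\lambda}.$$
Thus Lemma 2 applies at every call. Since $\sum_jN_j\le2n/\lambda$, the loop uses at most $3076n/\lambda$ queries. The evaluation uses at most $1539n/\lambda$. So $n'\ge(1-5000/\lambda)n$ queries remain for the last step.

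**Step 2. The loop contracts the error.** Consider epoch $j$, conditionally on the current $g$. By (6), (7), Lemma 2 and (F1), the new estimate has risk at most
$$2B+2\kappa^2\Big(\frac{C\|r\|^2}\lambda+\frac{Cn\delta}{N_j}\Big)+\frac\lambda{N_j}\big(nW+\lambda D_m\|r\|^2\big)+\frac{2\Delta_m}{N_j}.$$
The coefficient of $\|r\|^2$ is at most
$$\frac{2C}{C_0}+\frac{4\lambda^3D_m\ell}n\le\frac{2C}{C_0}+\frac4\lambda\le\frac14.$$
The other terms sum to at most $C2^j\lambda^2\bar R$. The risk $\varepsilon_j$ after epoch $j$ therefore satisfies $\varepsilon_j\le\varepsilon_{j+1}/4+C2^j\lambda^2\bar R$, with $\varepsilon_{J+1}\le1$. At the end of the loop,
$$\mathbb E\|r\|^2\le4^{-J}+C\lambda^2\bar R\sum_{j\ge1}4^{1-j}2^j\le C\lambda^2\bar R.\tag{8}$$

**Step 3. The last cover preserves experiment $m$.** From now on, $g$, $r$ and $U_m$ are those of the last call to Cover. By Lemma 2 and (8),
$$\mathbb E\|r\mathbf 1_{U_m}\|^2\le C\lambda^{-3}\bar R+C\lambda\delta.$$
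Since $\kappa^2\le\lambda$, we have $b_m\le(1+1/\lambda)B+2\lambda^2\|r\mathbf 1_{U_m}\|^2$. By (3) and (7), $s_m/n\le W+\lambda^{-3}\|r\|^2$. Hence
$$\mathbb EG_m\le(1+C/\lambda)(B+W)+C\lambda^3\delta.\tag{9}$$

**Step 4. Selection.** Apply Proposition 2 conditionally on $g$ and $\bar p$. On its event, the definition of $\hat m$ gives
$$\Big(1-\frac2\lambda\Big)G_{\hat m}\le\Big(1+\frac2\lambda\Big)G_m+\frac{2\|r\|^2}{\lambda^3}+\frac{2\lambda^{21}z_m}n.$$
Given the past, (6) with $a=1$ bounds the risk of the final estimate by $(n/n')G_{\hat m}$. Outside the event, clipping bounds the loss by one. Combining this with (7), (8), (9) and $z_m/n\le\delta$ yields
$$\mathbb E\|\hat f-f\|^2\le(1+C/\lambda)R_m+C\lambda^{21}\delta+10/n.$$
For $C_0$ large, $C/\lambda\le\eta$ and the last two terms sum to at most $\lambda^{22}\delta$. □

**Proof of Corollary 1.** Let $(\varsigma_j)_{j\ge1}$ be uniformly dense among the positive continuous functions on $[0,1]^d$. Pair each $L_m$ with each design $w\propto\varsigma_j\sqrt{K_m}$ (with $w=1$ if $L_m=0$). Give the pair the code length $\log M_n+j\log2$, and run Algorithm 1 with $\eta=1/\ell$. Then $\lambda=O(\log n)$.

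Fix $\varepsilon>0$ and choose $j$ such that $\varsigma_j$ and $\sigma$ are everywhere within a factor $1+\varepsilon$ of each other. For large $n$, all pairs with this $j$ satisfy (3). Their variance term is
$$\frac1n\int\varsigma_j\sqrt{K_m}\int\frac{\sigma^2\sqrt{K_m}}{\varsigma_j}\le(1+\varepsilon)^2V(L_m).$$
Apply Theorem 1, and let $\varepsilon$ tend to zero slowly enough. □

**Proof of Theorem 2.** Put $T=\lfloor n/(4000\ell)\rfloor$. If $T<\ell$, the bound is trivial. Let $\gamma=c/\kappa^2$, with $c$ a small absolute constant. The assumption on $n$ ensures that $\gamma T\ge2N$.

Start from $g=0$ and run $\lceil\ell\rceil$ epochs. Each epoch runs Cover$(g,\gamma,T)$ on the list $(w_m)$ and draws a pool of $T$ queries from $\bar p$. For each $m$, put $\pi=\int_{U_m^c}w_m$, and treat the pairs $(X,Y)$ of the pool independently as follows.

- Keep the pair with probability $\gamma\,\mathbf 1\{X\notin U_m\}\,w_m(X)/\bar p(X)$.
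- If it is not kept, then with probability $\gamma(1-\pi)/(1-\gamma\pi)$ create a pair $(X',g(X'))$, where $X'$ is drawn from $w_m$ conditioned on $U_m$.

This yields a Binomial$(T,\gamma)$ number of pairs. Given their number, they are i.i.d. queries from $w_m$ to a modified process. That process returns $g$ on $U_m$ and is unchanged elsewhere, so it takes values in $[0,1]$ and has mean $f-r\mathbf 1_{U_m}$.

Give the first $N$ pairs to estimator $m$ and clip its output. If there are too few pairs, output $0$. By Chebyshev's inequality, this has probability at most $4/(\gamma T)$. The hypothesis and the triangle inequality show that, given $g$ and $\bar p$, the output has risk at most
$$4\kappa^2\operatorname{dist}^2(f,\mathcal F_m)+2v_m+6\kappa^2\|r\mathbf 1_{U_m}\|^2+\frac8{\gamma T}.$$

Aggregate the outputs by (F1), with $T$ further queries, to obtain the next $g$. By Lemma 2, for $c$ small, its risk is at most a quarter of the previous risk plus $C$ times the expression in braces in the theorem. After $\lceil\ell\rceil$ epochs, the initial error contributes at most $1/n$. The number of queries is at most $1538T\lceil\ell\rceil\le n$. □

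## F Lower bounds

**Proof of Proposition 3.**

**(a)** Cut $[0,1]$ into $M$ equal blocks, and each block into $2M$ equal atoms. The cells of histogram $m$ are the atoms of block $m$ and the complement of that block. Its design puts half of its mass uniformly on the block and half on the complement. The processes are noiseless, vanish outside one block, and equal $0$ or $1$ on each of its atoms. Thus $\min_mR_m=0$.

If the queries do not depend on the observations, some block receives at most $n/M\le M$ of them on average. Put independent fair bits on its atoms. On average at least $M$ atoms are unobserved, and each contributes at least $\frac14\cdot\frac1{2M^2}$ to the Bayes risk.

**(b)** We use Assouad's method for sequential designs, as in Arias-Castro et al. [2013]. Cut $[0,1]$ into $q$ equal atoms. On each atom, observations are Bernoulli with mean $\frac12\pm\theta$, where $\theta=\frac18\sqrt{q/n}$. For each sign pattern, list the histogram on its level sets, with the uniform design. The correct one has $R_m\le1/(2n)$.

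Flipping the sign on atom $i$ changes the law of the history by a Kullback–Leibler divergence of at most $18\theta^2\,\mathbb EN_i$, where $N_i$ counts the queries in that atom. Average over $i$ and over uniform signs. By the Pinsker and Jensen inequalities, the mean total variation distance is at most $\sqrt{9\theta^2n/q}=3/8$. So any rule misidentifies at least a quarter of the signs on average.

Apply this to the sign of the mean of $\hat f-\frac12$ on each atom. Each error costs at least $\theta^2/q$, so the Bayes risk is at least $\theta^2/4=q/(256n)$.

**(c)** Place the construction of (b), with $q=n$, on $[0,1/2]$. Cut the right half into $M$ blocks of $n$ atoms, where observations are noiseless. One block, chosen uniformly, carries a copy of the $n$ means of the left half. The other blocks carry $0$.

Smoother $m$ reads the averages on the atoms of block $m$, writes them both there and on the left half, and vanishes elsewhere. Its design is uniform on block $m$. For the chosen block, $R_m=0$.

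We may assume that $\hat f$ is clipped. Couple the strategy with its run on the process that vanishes on the whole right half. By (b), the latter run has Bayes risk at least $1/512$ on the left half. The two runs differ only if the chosen block is queried, which has probability at most $n/M=1/1024$. The Bayes risk is therefore at least $1/1024$. □
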